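# The minimum-norm descent direction procedure for Lipschitz functions attains its worst case in doubly logarithmic dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the procedure that computes a descent direction for a Lipschitz function by collecting Goldstein subgradients and taking the shortest vector of their convex hull in a metric $H$. Let $\kappa=\lambda_nL^2/\delta$, where $\lambda_n$ is the largest eigenvalue of $H$, $L$ is the Lipschitz constant and $\delta$ is the tolerance on the squared norm. The known bound is $O(\kappa)$ iterations, and the standard example attaining it has dimension $\kappa$. First, we prove that in each fixed dimension $n\ge2$ the exponent of $\kappa$ is at most $1-\frac12(2/3)^{n-2}$, up to logarithmic factors. Then, nonconvex piecewise affine functions are constructed for which it is at least $1-\frac12(2/3)^{\lfloor (n-2)/3\rfloor}$. Finally, we show that a dimension of order $\log\log\kappa$ is necessary and sufficient for the procedure to need $\Omega(\kappa)$ iterations.

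**Keywords** Lipschitz functions · Goldstein subdifferential · Descent direction · Worst-case complexity · Lower bounds

**Mathematics Subject Classification (2010)** 49J52 · 90C26 · 90C60

## 1 Introduction

Many methods for nonsmooth nonconvex minimization take their search directions from the Goldstein $\varepsilon$-subdifferential [1]. Since this set is rarely available, it is replaced by the convex hull of finitely many subgradients. The shortest vector of the hull gives a trial direction, and a failed trial gives a new subgradient. This scheme goes back to Wolfe [3] and is used in [4, 5, 7, 8]. Yousefpour [6] runs it in the metric of a quasi-Newton matrix $H$, as the inner loop of a nonsmooth BFGS method, and identifies it as the reason why that method can use more subgradients than plain BFGS.

Let $\kappa=\lambda_nL^2/\delta$ be as in the abstract. The proof of [6, Proposition 4.3] bounds the number of inner iterations by $O(\kappa\log\kappa)$. The logarithm can be removed as in the analysis of the perceptron [15, 16], and the bound $O(\kappa)$ underlies the complexity results in [9–11]. It is attained by about $\kappa$ orthonormal subgradients; see the discussion in [17]. However, the proofs of this bound use only the last trial vector and the newest subgradient. The procedure in [6] keeps all subgradients, and in practice $\kappa$ is far larger than the number of variables. One may therefore hope for a much smaller bound.

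Recent results do not decide this. Davis et al. [10] need only $O(n\log\kappa)$ new subgradients in dimension $n$, but they replace the shortest vector by a center of gravity. The lower bound of Kornowski [12] uses a dimension of the same order as the bound itself. The exponential lower bounds for deterministic methods in [13, 14] count all oracle calls, including those spent in the search for one new subgradient. They do not bound the number of inner iterations.

In this paper, we show how far the bound can be improved. Let $N(n,\kappa)$ be the worst-case number of inner iterations over Lipschitz functions on $\mathbb R^n$, for a fixed Armijo constant. For fixed $n\ge2$ and large $\kappa$, we prove

$$c_n\,\kappa^{1-\frac12(2/3)^{\lfloor (n-2)/3\rfloor}}\ \le\ N(n,\kappa)\ \le\ \kappa^{1-\frac12(2/3)^{n-2}}\,(n\log\kappa)^{O(n\log n)},$$

where $c_n>0$. So the exponent can be lowered in every dimension, but only by an exponentially small amount. We also prove that $N(n,\kappa)$ is of order $\kappa$ once $n\ge C\log\log\kappa$, for an absolute constant $C$, and that this order of the dimension cannot be reduced. In such dimensions, the procedure needs $\Omega(\kappa)$ subgradients where the rule of [10] needs $O(\log\kappa\log\log\kappa)$. To our knowledge, these bounds are new. In our examples each new subgradient is a gradient at the first trial point, so the cost is due to the minimum-norm rule alone.

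Some ingredients have earlier sources. The upper bound uses a mean width potential, as in the work of Manselli and Pucci [18] on steepest descent curves. Separated caps of a sphere appear in the classical bad example for Kelley's method [19, Section 3.3.2]. Our interpolation by a support function is a polyhedral variant of the one in [13].

Section 2 describes the procedure and its geometry. The upper bound is proved in Section 3, and the examples are constructed in Section 4. Section 5 gives the critical dimension and treats an arbitrary metric.

## 2 Preliminaries

### 2.1 Notations

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The smallest and largest eigenvalues of a positive definite matrix $H$ are $\lambda_1$ and $\lambda_n$. The $l$-dimensional volume of the parallelepiped spanned by $a_1,\dots,a_l$ is $\|a_1\wedge\dots\wedge a_l\|$. We write $A\asymp B$ if $A/B$ lies between two positive constants, and $s^+=\max\{s,0\}$.

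### 2.2 The descent direction procedure

Let $f:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz and let $\partial f$ be its Clarke subdifferential [2]. The Goldstein subdifferential is

$$\partial_\varepsilon f(x)=\operatorname{conv}\bigcup_{\|y-x\|<\varepsilon}\partial f(y).$$

Throughout the paper, the Armijo constant $c\in(0,1)$ is fixed. The following is Algorithm 4 of [6].

**Algorithm 1** (data: $x$, $H$, and $\varepsilon,\delta\in(0,1)$)

- **Step 0.** Take $v_1\in\partial f(x)$ and set $k=1$.
- **Step 1.** Let $w_k$ minimize $\langle w,Hw\rangle$ over $\operatorname{conv}\{v_1,\dots,v_k\}$. Stop if $\langle w_k,Hw_k\rangle\le\delta$. Otherwise set $g_k=-Hw_k$.
- **Step 2.** Stop if $f(x+\varepsilon g_k)-f(x)\le-c\varepsilon\langle w_k,Hw_k\rangle$.
- **Step 3.** Search for $t\in(0,\varepsilon]$ and $v_{k+1}\in\partial f(x+tg_k)$ with $\langle v_{k+1},Hw_k\rangle\le c\langle w_k,Hw_k\rangle$, trying $t=\varepsilon$ first and then bisecting. Increase $k$ and return to Step 1.

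In [6], $g_k$ is normalized in Step 3 if $\|g_k\|>1$. This does not change the inequality for $v_{k+1}$, and it never occurs in our examples.

An *iteration* is an execution of Step 1. We denote by $N(n,\kappa)$ the largest number of iterations over all $L$-Lipschitz functions on $\mathbb R^n$, all data with $\lambda_nL^2/\delta\le\kappa$, and all choices of subgradients.

### 2.3 Nested polyhedra

Suppose that Algorithm 1 reaches iteration $M+1$. Replace each subgradient $v$ by $H^{1/2}v/(L\sqrt{\lambda_n})$. Then $w_k$ becomes the shortest Euclidean vector of $\operatorname{conv}\{v_1,\dots,v_k\}$, and

$$\|v_k\|\le1,\qquad \|w_k\|^2>1/\kappa,\qquad \langle v_{k+1},w_k\rangle\le c\|w_k\|^2\qquad(k\le M).\tag{1}$$

The next lemma is standard.

**Lemma 2.1** *Let $w_k$ be the shortest vector of $\operatorname{conv}\{v_1,\dots,v_k\}$, and let $P_k=\{u:\langle v_i,u\rangle\ge1,\ i\le k\}$. Then $P_k\ne\emptyset$ if and only if $w_k\ne0$, and in this case $u_k=w_k/\|w_k\|^2$ is the shortest vector of $P_k$. If $j\ge k$ and $w_j\neq0$, then*

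$$\|u_j-u_k\|^2\le\|u_j\|^2-\|u_k\|^2.\tag{2}$$

*Proof* Every $u\in P_k$ satisfies $\langle w_k,u\rangle\ge1$. So $w_k\ne0$ and $\langle u_k,u-u_k\rangle\ge0$. Conversely, $\langle v_i,w_k\rangle\ge\|w_k\|^2$ for $i\le k$, so $u_k\in P_k$ if $w_k\neq0$. Taking $u=u_j$ gives (2). □

Under (1), we have $1\le\|u_k\|\le\sqrt\kappa$ and

$$\langle v_{k+1},u_k\rangle\le c,\qquad\langle v_{k+1},u_j\rangle\ge1\qquad(k<j\le M).\tag{3}$$

Thus $\|u_{k+1}-u_k\|\ge1-c$, and (2) gives the known bound

$$N(n,\kappa)\le2+\kappa/(1-c)^2.\tag{4}$$

## 3 Upper bound in fixed dimension

The bound (4) uses (3) only for $j=k+1$. In this section, we use it for all $j>k$.

### 3.1 Systems of cuts

Let $R\ge2$. Consider points $x_1,\dots,x_{N+1}\in\mathbb R^d$ and numbers $0\le t_1\le\dots\le t_{N+1}\le R^2$ such that

$$\|x_j-x_k\|^2\le t_j-t_k\quad(k<j),\qquad \operatorname{dist}\big(x_k,\operatorname{conv}\{x_j:j>k\}\big)\ge1\quad(k\le N).\tag{5}$$

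Each point is cut off from its successors by one hyperplane. We will pass to sequences in which each point is cut off by several independent hyperplanes.

**Definition 3.1** An *$l$-system* consists of points $U_1,\dots,U_{M+1}\in\mathbb R^d$ and, for each $s\le M$, a number $h_s>0$ and vectors $a_{s,1},\dots,a_{s,l}$ of norm at most 1, such that

$$\langle a_{s,i},U_q-U_s\rangle\ge h_s\qquad\text{for all }q>s\text{ and }i\le l.\tag{6}$$

Its *mass* is $\sum_sh_s\|a_{s,1}\wedge\dots\wedge a_{s,l}\|$ and its *depth* is $\min_sh_s$. It has *error at most $\rho$* if there are indices $k_1\le\dots\le k_{M+1}$ with $\|U_s-x_{k_s}\|\le\rho$ for all $s$.

Put $\Lambda=64(32d)^d$. The following lemma gives either one more direction or deeper cuts.

**Lemma 3.1** *Suppose that an $l$-system has mass $\mu>0$, depth at least $h>0$ and error at most $\rho$. Let $r>0$ and $r\ge\rho$. Then one of the following holds.*

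*(a) $l<d$, and there is an $(l+1)$-system with mass at least $\mu h/(\Lambda r)$, depth at least $h/4$ and error at most $\rho$.*

*(b) There is an $l$-system with mass at least $\mu/\Lambda$, depth at least $\mu\min\{1,r^2/R^2\}/\Lambda$ and error at most $\Lambda r$.*

*Proof* Whenever indices are discarded, the final point is kept and the remaining indices are renumbered. First discard those that contribute no mass. Let $E_q$ be the span of $a_{q,1},\dots,a_{q,l}$. Call $q\le M$ *bent* if there are $s<q$ and $i$ such that

$$\operatorname{dist}(a_{s,i},E_q)>\frac{S}{2^{d+3}r},\qquad\text{where }S=\langle a_{s,i},U_q-U_s\rangle\ge h.$$

Suppose that the bent indices carry at least half of the mass. Keep only these, and put

$$a_{q,l+1}=\frac12\Big(a_{q,1}+\frac h{2S}\,a_{s,i}\Big).$$

For $q'>q$, (6) gives $\langle a_{s,i},U_{q'}-U_q\rangle\ge-S$. Hence $\langle a_{q,l+1},U_{q'}-U_q\rangle\ge h_q/4$. The new vector has norm at most 1, and its distance from $E_q$ exceeds $h/(2^{d+5}r)$. Replacing $h_q$ by $h_q/4$, we obtain an $(l+1)$-system of mass at least $\mu h/(2^{d+8}r)$. So (a) holds.

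Otherwise, discard the bent indices. We prove (b) in three steps.

*Step 1: moving groups of points into common subspaces.* Replace each $U_s$, $s\le M$, by $U_s+e_s$, where $e_s\perp E_s$ and $\|e_s\|\le2^{d+2}r$. Since no index is bent, (6) still holds with $h_s/2$ in place of $h_s$. We now choose the vectors $e_s$.

By the Cauchy–Binet formula, for each $s$ there is an $l$-dimensional coordinate subspace $E$ such that the orthogonal projection $\Pi$ onto $E$ multiplies volumes in $E_s$ by at least $2^{-d/2}$. One such $E$ serves indices of total mass at least $2^{-d-1}\mu$. Keep only these.

The singular values of $\Pi:E_s\to E$ are at most 1, so each of them is at least $2^{-d/2}$. The same holds for the adjoint, which is the projection of $E$ onto $E_s$. Thus, for every $y\in\mathbb R^d$, there is $e\perp E_s$ with $y+e\in E$ and $\|e\|\le(2^{d/2}+1)\|y\|$.

Divide $[0,R^2]$ into $J=\lceil R^2/r^2\rceil$ intervals of length at most $r^2$, and group the indices $s\le M$ according to $t_{k_s}$. Each group consists of consecutive indices. By (5), its points have mutual distances at most $r+2\rho\le3r$. Fix one point $o$ of each group. Since $3(2^{d/2}+1)\le2^{d+2}$, we can choose the $e_s$ so that the whole group lies in $o+E$. From now on, $U_s$ denotes the moved point. The error is at most $\rho+2^{d+2}r\le\Lambda r$.

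The set $A_s=\{\sum_i\alpha_ia_{s,i}:\frac1{2l}\le\alpha_i\le\frac1l\}$ lies in the unit ball, and

$$\langle a,U_q-U_s\rangle\ge h_s/4\qquad(a\in A_s,\ q>s).\tag{7}$$

Moreover,

$$m:=\sum_s\frac{h_s}4\operatorname{vol}_l(\Pi A_s)\ge\frac{\mu}{8(8d)^d}.$$

*Step 2: selecting a subsequence.* Put $h'=m/(2^{d+1}J)$. Select the final point and go through the other points backwards. Let $K_s$ be the convex hull of the selected points with index greater than $s$. Select $U_s$ if $D_s:=\operatorname{dist}(U_s,K_s)\ge h'$. In either case, $U_s$ is within $h'$ of $K_{s-1}$.

Fix a group $G=\{p,\dots,p'\}$, lying in $o+E$. For $y$ in the unit ball $B$ of $E$, define

$$\psi_s(y)=\max_{\|a\|\le1,\ \Pi a=y}\ \min_{U\in K_s}\langle a,U-o\rangle\qquad(p-1\le s\le p'),$$

and let $\gamma_s(y)=\psi_s(y)-\langle y,U_s-o\rangle$ for $s\in G$. For $s\in G$ we have $\langle a,U_s-o\rangle=\langle\Pi a,U_s-o\rangle$. Therefore $\psi_s-\psi_{s-1}$ equals $\gamma_s^+$ if $s$ is selected, and 0 otherwise.

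Let $s_1<\dots<s_j$ be the indices $s\in G$ with $y\in\Pi A_s$. If $j\ge1$, then (7) and the selection rule give

$$\psi_{p'}(y)\ge\langle y,U_{s_j}-o\rangle+\frac{h_{s_j}}4,\qquad \langle y,U_{s_{i+1}}-U_{s_i}\rangle\ge\frac{h_{s_i}}4,\qquad \psi_{p-1}(y)\le\langle y,U_{s_1}-o\rangle+h'.$$

Consequently,

$$\sum_{s\in G\text{ selected}}\gamma_s^+(y)=\psi_{p'}(y)-\psi_{p-1}(y)\ge\sum_{i=1}^j\frac{h_{s_i}}4-h',$$

which also holds if $j=0$. We integrate over $B$, whose volume is at most $2^d$, and add over the groups. This gives

$$\sum_{s\text{ selected}}\int_B\gamma_s^+\ \ge\ m-2^dJh'=m/2.\tag{8}$$

*Step 3: choosing the new cuts.* Let $s\le M$ be selected. The function $\gamma_s$ is concave and its maximum is $D_s$. So the compact set $Y_s=\{\gamma_s\ge D_s/2\}$ contains a copy of $\{\gamma_s>0\}$ scaled by $1/2$. Hence $D_s\operatorname{vol}_l(Y_s)\ge2^{-d}\int_B\gamma_s^+$.

Choose $y_1,\dots,y_l\in Y_s$ with the largest absolute determinant. By Cramer's rule, $Y_s\subset\{\sum\alpha_iy_i:|\alpha_i|\le1\}$, so this absolute determinant is at least $2^{-d}\operatorname{vol}_l(Y_s)$. Let $a'_{s,i}$ attain the maximum in $\psi_s(y_i)$. Then $\langle a'_{s,i},U-U_s\rangle\ge D_s/2$ for all $U\in K_s$.

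The selected points, with these vectors and the numbers $D_s/2$, form an $l$-system. Since $\Pi$ does not increase volumes, (8) shows that its mass is at least $4^{-d-1}m\ge\mu/\Lambda$. Its depth is at least $h'/2$. As $J\le2\max\{1,R^2/r^2\}$, (b) follows. □

**Proposition 3.1** *If (5) holds, then*

$$N\le(8\log_2R)^{3\log_2\Lambda}\,R^{2-(2/3)^{d-1}}.$$

*Proof* We may assume $N\ge1$. Put

$$Q=1+\log_2\log_2R,\qquad T_1=\Lambda^QR^2/N,\qquad T_{l+1}=\Lambda^{Q+3}T_l^{3/2}.$$

By (5), $N\le R^2$, so $1\le T_1\le T_2\le\cdots$. The given points, with unit separating vectors, form a 1-system of mass $N$, depth 1 and error 0. Starting with $h=1$, we apply Lemma 3.1 repeatedly with

$$r=\min\{\Lambda R,\ \Lambda^2h\sqrt{T_l}\}.$$

After outcome (a), we replace $h$ by $h/4$. After outcome (b) with $r<R$, which we call a *coarsening*, we replace $h$ by $\Lambda^3h^2$. We stop at the first outcome (b) with $r\ge R$. The following three facts, proved together by induction, show that this process is well defined and finite.

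First, there are at most $Q$ coarsenings. The number $4^{l-d}\Lambda h$ is initially at least 2. It is unchanged by (a), and a coarsening at least squares it. Just before a coarsening, it is at most $r<R$.

Second, the mass is at least $\Lambda^QR^2/T_l$ when the value $l$ is first reached. It therefore stays at least $R^2/T_l$ while $l$ is unchanged. So a coarsening gives depth at least $r^2/(\Lambda T_l)=\Lambda^3h^2$, as required. Outcome (a) gives mass at least $R^2/(\Lambda^3T_l^{3/2})=\Lambda^QR^2/T_{l+1}$.

Third, the error never exceeds the radius that is used. Since $\Lambda h\ge2$, a coarsening with radius $r$ multiplies $h$ by at least $\Lambda^2$. All later outcomes (a) together divide $h$ by at most $4^d\le\Lambda$. So all later radii are at least $\Lambda r$.

The last system has positive mass, depth at least $R^2/(\Lambda T_d)$ and diameter at most $R+2\Lambda r\le3\Lambda^2R$. The depth cannot exceed the diameter, so $R\le3\Lambda^3T_d$. With $W=\Lambda^{2Q+6}$ we have $WT_{l+1}=(WT_l)^{3/2}$. Hence $R\le WT_d=(WT_1)^{(3/2)^{d-1}}$. This says that $N\le\Lambda^{3Q+6}R^{2-(2/3)^{d-1}}$, which is the claim. □

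### 3.2 The iteration bound

**Theorem 3.1** *There is a constant $C_1$, depending only on $c$, such that for all $n\ge2$ and $\kappa\ge3$,*

$$N(n,\kappa)\le\kappa^{1-\frac12(2/3)^{n-2}}\,(n\log\kappa)^{C_1n\log n}.$$

*Moreover, $N(2,\kappa)\le C_1\sqrt\kappa$.*

*Proof* Consider $u_1,\dots,u_M$ from Section 2.3 and put $\beta=(1+c)/2$. Classify the $u_k$ by the position and sign of a coordinate of largest absolute value, and by the number $A\in\{\beta^i\sqrt\kappa:i\ge0\}$ with $\beta A<\|u_k\|_\infty\le A$. For a nonempty class, $A\ge1/\sqrt n$.

In one class, the points $\bar u_k=\beta Au_k/\|u_k\|_\infty$ lie in a common hyperplane. The scaling factors belong to $[\beta,1)$. So, for $j>k$ in the class, (3) gives

$$\langle v_{k+1},\bar u_j-\bar u_k\rangle\ge\beta-c=(1-c)/2.$$

Also, $\|\bar u_j-\bar u_k\|\le(1+\sqrt n)\|u_j-u_k\|$. By (2), the points $x_k=2\bar u_k/(1-c)$ of the class satisfy (5) with

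$$d=n-1,\qquad t_k=\frac{16n\|u_k\|^2}{(1-c)^2},\qquad R=\frac{4nA}{1-c}.$$

Apply Proposition 3.1 to each class. There are $2n$ classes for each $A$. The exponent of $R$ is at least 1, so the sum over $A$ is dominated by a geometric series of ratio $\beta$. Since $\log\Lambda=O(n\log n)$, the first bound follows.

If $d=1$, removing $x_k$ shortens the interval $\operatorname{conv}\{x_j:j\ge k\}$ by at least 1. So $N\le R$ in (5), which gives the second bound. □

## 4 Construction of slow examples

In this section, a long run is obtained by repeating a shorter run many times in a few additional dimensions. The difficulty is that no constraint is ever dropped, so each copy must satisfy all constraints of the earlier copies. We place the copies at separated points of a sphere and visit them along a space-filling curve.

### 4.1 Chains and loops

We write points of $\mathbb R^m$ as $(\xi,t)$, where $t$ is the last coordinate.

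**Definition 4.1** Let $T,h\ge1$. A *chain of type $(m,T,h)$ and length $N$* consists of affine functions $\ell_1,\dots,\ell_N$ on $\mathbb R^m$ and points $y_k=(\xi_k,t_k)$, $0\le k\le N$, with the following properties.

- **(C1)** $\ell_i(y_k)\ge0$ for $i\le k$, and $y_N$ is the shortest vector at which all the $\ell_i$ are nonnegative.
- **(C2)** If $0\le k<N$, $\|y\|\le\|y_k\|$ and $\ell_i(y)\ge0$ for all $i\le k$, then $\ell_{k+1}(y)\le-1$.
- **(C3)** $y_0=(0,T)$, and $t_k\ge T$, $\|y_k\|\le T+h$ for all $k$.
- **(C4)** $\ell_i(\xi_k,t)\ge0$ for all $i$, all $k$ and all $t\ge T+h$.
- **(C5)** $\|\nabla\ell_i\|^2+(\partial_t\ell_i)^2\le2$ for all $i$.

Its *density* is $N/(Th)$.

Property (C4) lets us start a new copy: raising the last coordinate by $h$ satisfies all constraints of the old one. For any $T,h\ge1$, the *basic chain* is given by $\ell_k(t)=t-T-k$ and $y_k=T+k$, $k\le\lfloor h\rfloor$. It has type $(1,T,h)$ and density at least $1/(2T)$.

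**Definition 4.2** A *$C$-loop of period $P$* is a $P$-periodic sequence $(\pi_p)_{p\in\mathbb Z}$ such that

$$1\le\|\pi_p-\pi_q\|^2\le C|p-q|\qquad\text{whenever }p\not\equiv q\pmod P.$$

**Lemma 4.1** *Let $h\ge128$. There are a $16h$-loop in $\mathbb R$, a $20$-loop in $\mathbb R^2$ and a $1$-loop in $\mathbb R^8$, each with a period in $[2h,8h]$.*

*Proof* In $\mathbb R$, take an even $P\in[2h,8h]$ and repeat $0,2,\dots,P-2,P-1,P-3,\dots,1$. Distances are at most $\min\{P,2|p-q|\}$.

In $\mathbb R^2$, take the $k$th stage of Moore's closed form of the Hilbert curve [20]. It is a cycle with unit steps through all points of a $2^k\times2^k$ grid. For each $l\le k$, it visits the points of every dyadic $2^l\times2^l$ subgrid consecutively. Given $p\ne q$, let $l\ge0$ be the least integer with $4^l\ge|p-q|$. Either $l>k$, or $\pi_p$ and $\pi_q$ lie in equal or adjacent subgrids of side $2^l$. In both cases $\|\pi_p-\pi_q\|^2\le5\cdot4^l\le20|p-q|$. The period is $4^k$.

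For $\mathbb R^8$, fix a Hamiltonian path of the cube $\{0,1\}^6$. At each point of the planar loop, traverse this path in the six new coordinates, alternately forwards and backwards. This gives a cycle of period $4^{k+3}$ through distinct lattice points. Suppose that it makes $b$ planar steps between the times $p$ and $q$. The cube coordinates contribute at most $\min\{6,|p-q|-b\}$ to the squared distance. If $b\le1$, the planar coordinates contribute $b$, so the total is at most $|p-q|$. If $b\ge2$, the total is at most $20b+6\le64(b-1)+1\le|p-q|$.

Finally, $[2h,8h]$ contains a power of 4 which is at least 256. □

### 4.2 Repeating a chain

**Proposition 4.1** *Let $0<\tau\le1/10$, $h\ge3$, $C\ge1$ and $T=32Ch^2/\tau^2$. Suppose that there are a chain of type $(m,T,h)$ with density $\nu$, and a $C$-loop in $\mathbb R^j$ with period $P\in[2h,8h]$. Put*

$$G=\frac{1+\tau}{1-\tau}\,Ch,\qquad T'=G\,(T+\tau T+h).$$

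*Then, for every $h'$ with*

$$40h/\tau^3\le h'\le\tau^2ChT/2,\tag{9}$$

*there is a chain of type $(m+j+1,T',h')$ with density at least $(1-5\tau)\nu/C$.*

*Proof* Let the given chain have length $N$. Put

$$a=(1+G^2)^{-1/2},\qquad b=Ga,\qquad K=\lfloor h'-33h/\tau^2\rfloor,\qquad r_p=T'+p\quad(1\le p\le K).$$

Then $a^2+b^2=1$, $a\le1/3$ and $K\ge(1-\tau)h'$.

Translate the loop so that $\pi_0=0$, and let $\theta^2=2h/(b^2\tau T)$. Since $\|\pi_p\|^2\le8Ch$, we have $\theta^2\|\pi_p\|^2\le\tau$. Define the unit vectors

$$\omega_p=\Big(\theta\pi_p,\ \sqrt{1-\theta^2\|\pi_p\|^2}\Big)\in\mathbb R^{j+1}.$$

Their inner products are positive. The map $z\mapsto(z,\sqrt{1-\|z\|^2})$ has Lipschitz constant $(1-\tau)^{-1/2}$ on $\|z\|^2\le\tau$. So the numbers $d_{pq}=1-\langle\omega_p,\omega_q\rangle$ satisfy

$$\frac{\theta^2}2\le d_{pq}\le\frac{\theta^2C|p-q|}{2(1-\tau)}\qquad\text{if }p\not\equiv q\pmod P,\tag{10}$$

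and they vanish otherwise.

The vectors $e_p=(a\omega_p,b)$ and $e_p^\perp=(-b\omega_p,a)$ are orthonormal. For $z=(\xi,\zeta)\in\mathbb R^{m-1}\times\mathbb R^{j+2}$, define

$$\varphi_p(z)=\langle e_p,\zeta\rangle-r_p,\qquad \Phi_p(z)=\Big(\xi,\ \langle e_p^\perp,\zeta\rangle+\tfrac12\varphi_p(z)\Big)\in\mathbb R^m.$$

The new chain starts at $z_0=(0,\dots,0,T')$. For $p=1,\dots,K$ in turn, it has the functions

$$\varphi_p,\ \ell_1\circ\Phi_p,\ \dots,\ \ell_N\circ\Phi_p,$$

with the corresponding points

$$z_{p,k}=(\xi_k,\ r_pe_p+t_ke_p^\perp),\qquad k=0,\dots,N.$$

Note that $\varphi_p(z_{p,k})=0$, $\Phi_p(z_{p,k})=y_k$ and $\|z_{p,k}\|^2=r_p^2+\|y_k\|^2$.

We first evaluate the functions of copy $p$ at the points of copy $q$. The $\zeta$-part of $z_{q,k}$ is $\zeta=(b\sigma\omega_q,\ br_q+at_k)$, where

$$\sigma=r_q/G-t_k=\tau T+(T+h-t_k)+q/G.$$

Since $h\le\tau^2T/32$ and $K/G\le\tau^2T/2$, we have $\tau T\le\sigma\le(1+\tau)\tau T$. With $D=b^2\sigma d_{pq}\ge0$, direct multiplication gives

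$$\varphi_p(z_{q,k})=q-p-D/G,\qquad\langle e_p^\perp,\zeta\rangle=t_k+D.\tag{11}$$

By (10) and the choice of $\theta$ and $G$,

$$h\le D\le G|p-q|\qquad\text{if }p\not\equiv q\pmod P.\tag{12}$$

*The inequalities in (C1).* Within one copy, they are inherited from the given chain. Let $p<q$. If $p\not\equiv q$, then $\varphi_p(z_{q,k})\ge0$ and $D\ge h$, by (11) and (12). If $p\equiv q$, then $D=0$ and $\varphi_p(z_{q,k})\ge P\ge2h$. In both cases $\Phi_p(z_{q,k})=(\xi_k,t)$ with $t\ge T+h$. By (C4), all functions of copy $p$ are nonnegative at $z_{q,k}$.

*(C2) and the minimality in (C1).* If $\|z\|\le T'$, then $\varphi_1(z)\le-1$. Now let $\|z\|\le\|z_{p,k}\|$, and suppose that all functions up to the one corresponding to $z_{p,k}$ are nonnegative at $z$. Write $\varphi=\varphi_p(z)\ge0$ and $s=\langle e_p^\perp,\zeta\rangle$. As $s\le\|z\|\le2r_p$,

$$(s+\varphi/2)^2\le s^2+(r_p+\varphi)^2-r_p^2\le\|\zeta\|^2-r_p^2.$$

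Therefore

$$\|\Phi_p(z)\|^2\le\|z\|^2-r_p^2\le\|y_k\|^2.\tag{13}$$

If $k<N$, then (C2) for the given chain yields $\ell_{k+1}(\Phi_p(z))\le-1$. If $k=N$, the minimality of $y_N$ forces equality in (13). So $z_{p,N}$ is the shortest vector satisfying the constraints of the first $p$ copies, and $z=z_{p,N}$ by uniqueness. For $p<K$, (11) now gives $\varphi_{p+1}(z)\le-1$. For $p=K$, we have obtained the required minimality.

*(C3).* Since $ar_q=b(\sigma+t_k)$ and $\sigma\le t_k$,

$$(1-b)r_q=\frac{ab(\sigma+t_k)}{1+b}\le at_k.$$

So the last coordinate of $z_{q,k}$ is at least $r_q\ge T'$. Put $Z=(r_K+2h)/b$. From $T+h\le r_K/G$ we get $\|z_{q,k}\|\le r_K/b\le Z$. Also, $1/b\le1+1/(2G^2)$ and $r_K+2h\le2GT$. Hence

$$Z-T'\le K+2h+T/G\le K+33h/\tau^2\le h'.$$

*(C4).* Raise the last coordinate of $z_0$ or of $z_{q,k}$ to a value at least $Z$, and call the result $z=(\xi,\zeta)$. Then $\xi$ is one of the $\xi_k$, because $\xi_0=0$. Since $\langle\omega_p,\omega_q\rangle>0$, we have $\varphi_p(z)\ge bZ-r_p\ge2h$ for every $p$.

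Moreover, $\langle e_p^\perp,\zeta\rangle\ge T$. For $z_{q,k}$ this follows from (11) and $a>0$. For $z_0$ it follows from $aZ\ge r_K/G$. So the last coordinate of $\Phi_p(z)$ is at least $T+h$, and (C4) for the given chain applies.

*(C5).* This is clear for $\varphi_p$. With $s=\partial_t\ell_i$, the gradient of $\ell_i\circ\Phi_p$ is $(\nabla_\xi\ell_i,\ s(e_p^\perp+e_p/2))$. The quantity in (C5) is therefore

$$\|\nabla_\xi\ell_i\|^2+s^2\big(\tfrac54+(a+\tfrac b2)^2\big)\le\|\nabla_\xi\ell_i\|^2+2s^2\le2.$$

Finally, the new length is at least $KN\ge(1-\tau)h'\nu Th$, and $T'\le\frac{1+\tau}{1-\tau}(1+2\tau)ChT$. This gives the stated density. □

### 4.3 From a chain to a function

**Proposition 4.2** *Suppose that there is a chain of type $(m,T,h)$ and length $N$, with $h\le T/2$. Let $n\ge m+1$, $\kappa=100T^2$ and $\varepsilon\in(0,1)$. Then there is a piecewise affine 1-Lipschitz function $f$ on $\mathbb R^n$, with bounded level sets, for which Algorithm 1 with $x=0$, $H=I$ and $\delta=1/\kappa$ makes exactly $N+1$ iterations. Each execution of Step 3 returns the gradient at its first trial point, and $\operatorname{dist}(0,\partial_\varepsilon f(0))^2>\delta$.*

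*Proof* We first construct the subgradients in $\mathbb R^{m+1}\subset\mathbb R^n$. By (C1) and (C2), $\ell_i(y_{i-1})\le-1$. Together with (C3) and (C4), this gives $\partial_t\ell_i\ge1/h$. Since $\ell_i(0,T+h)\ge0$, the point $y^*=(0,T+2h)$ satisfies $\ell_i(y^*)\ge1$ for all $i$.

Put $r=T+h$ and

$$\tilde v_1=(0,1/r),\qquad\tilde v_{i+1}=\big(2\nabla\ell_i,\ (1+2\ell_i(0))/r\big)\quad(1\le i\le N).$$

The function $1+2\ell_i$ vanishes somewhere on the segment $[y_{i-1},y_i]$, which lies in the ball of radius $r$. By (C5), $|1+2\ell_i(0)|\le2\sqrt2\,r$. Thus all $\|\tilde v_i\|\le4$.

Let $0\le k\le N$, and let $u$ be the shortest vector with $\langle\tilde v_i,u\rangle\ge1$ for $i\le k+1$. The point $(y_k,r)$ satisfies these constraints. Hence $u=(y,(1+s)r)$ with $s\ge0$ and $\|y\|\le\|y_k\|$, and $\|u\|^2\le2r^2$.

Put $y'=(y+sy^*)/(1+2s)$. Since $\|y^*\|\le2T\le2\|y_k\|$, we have $\|y'\|\le\|y_k\|$. For every $i$,

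$$\langle\tilde v_{i+1},u\rangle-1=2\ell_i(y)+s(1+2\ell_i(0))\le2(1+2s)\ell_i(y').$$

So $\ell_i(y')\ge0$ for $i\le k$. If $k<N$, then (C2) gives $\ell_{k+1}(y')\le-1$, and thus $\langle\tilde v_{k+2},u\rangle\le-1$.

Let $M=N+1$ and $v_i=\tilde v_i/4$. By Lemma 2.1, the corresponding vectors $w_k$ satisfy

$$\|w_k\|^2\ge\frac1{32r^2}>\frac1\kappa\quad(k\le M),\qquad\langle v_{k+1},w_k\rangle<0\quad(1\le k<M).\tag{14}$$

Also, $\|w_k\|\le\|v_1\|<1$.

Next we construct $f$. Put $w_0=0$, $p_{k+1}=-\varepsilon w_k$ for $0\le k<M$, and $S(z)=\max_i\langle v_i,z\rangle$. We claim that $S(p_i-p_{i'})>0$ whenever $i\ne i'$. Let $0\le k<j<M$. Then $\langle v_{k+1},w_j-w_k\rangle>0$, so $S(w_j-w_k)>0$ and $w_j\ne w_k$. If $k\ge1$, then $\|w_j\|\le\|w_k\|$ gives $S(w_k-w_j)\ge\langle w_k,w_k-w_j\rangle>0$. If $k=0$, then $S(-w_j)\ge-\langle v_{j+1},w_j\rangle>0$. This proves the claim.

Choose $0<\gamma<\min_{i\ne i'}S(p_i-p_{i'})$, and define

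$$f_0(z)=\min_{i\le M}\max\big\{\langle v_i,z-p_i\rangle,\ S(z-p_i)-\gamma\big\},\qquad f(z)=\max\big\{f_0(z),\ \|z\|_\infty-3\varepsilon\big\}.$$

Near $p_i$ we have $f_0(z)=\langle v_i,z-p_i\rangle$. The function $f$ is piecewise affine and 1-Lipschitz, has bounded level sets, and equals $f_0$ on $\|z\|\le\varepsilon$. Every affine piece of $f_0$ has one of the $v_i$ as its gradient. So $\partial_\varepsilon f(0)=\operatorname{conv}\{v_1,\dots,v_M\}$.

The algorithm starts with $\nabla f(0)=v_1$. At iteration $k<M$, the test in Step 1 fails by (14). The test in Step 2 fails because $f(p_{k+1})=f(0)=0$. Step 3 accepts $\nabla f(p_{k+1})=v_{k+1}$. At iteration $M$, the vector $w_M$ is the shortest element of $\partial_\varepsilon f(0)$. Lebourg's mean value theorem [2] gives $f(-\varepsilon w_M)\le-\varepsilon\|w_M\|^2$, and the algorithm stops. □

### 4.4 The lower bounds

**Theorem 4.1** *The following bounds hold for every $c\in(0,1)$. They are attained with $H=I$ by the functions of Proposition 4.2.*

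*(i) For each $n\ge2$, there is $c_n>0$ such that, for all sufficiently large $\kappa$,*

$$N(n,\kappa)\ge c_n\,\kappa^{1-\frac12(2/3)^{\lfloor(n-2)/3\rfloor}}.$$

*(ii) $N(4,\kappa)=\Omega(\kappa^{3/5})$.*

*(iii) There are absolute constants $c_0,C_0,\kappa_0>0$ such that $N(n,\kappa)\ge c_0\kappa$ whenever $\kappa\ge\kappa_0$ and $n\ge C_0\log\log\kappa$.*

*Proof* In each case, we start from a basic chain and apply Proposition 4.1 with a loop from Lemma 4.1. In the last application, we take $\tau=1/10$ and the largest $h'$ in (9). Then $h'\asymp T'$ and $h'\le T'/2$, so Proposition 4.2 applies. The final value of $T'$ will be a continuous, unbounded function of one parameter. Therefore $\kappa=100T'^2$ takes all large values.

(i) Let $J=\lfloor(n-2)/3\rfloor$. If $J=0$, the basic chain with $h=T/2$ suffices. Otherwise, use the planar loop $J$ times, with $C=20$ and $\tau=1/10$. Start from a large $T_0$, and use chains of type $(3i+1,T_i,h_i)$ with $T_i=64000h_i^2$ for $i<J$. Then $T_{i+1}\asymp T_i^{3/2}$. For $i+1<J$ we have $h_{i+1}\asymp h_i^{3/2}$, which lies in the range $[40000h_i,6400h_i^3]$ required by (9).

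The final chain has density at least $40^{-J}/(2T_0)$. Up to a factor depending only on $J$, its length is at least

$$T_J^2/T_0\asymp T_J^{2-(2/3)^J}.$$

Since $3J+2\le n$, (i) follows.

(ii) Use the loop in $\mathbb R$ once, with $C=16h$ and $h$ large. Then $T\asymp h^3$ and $T'\asymp h'\asymp h^5$, and the new density is $\Omega(h^{-4})$. This gives a chain in $\mathbb R^3$ of length $\Omega(h^6)$, while $\kappa\asymp h^{10}$.

(iii) We use the 1-loop in $\mathbb R^8$, for which each application loses only the factor $1-5\tau$. For large $T$, let

$$\tau(T)=T^{-1/20},\qquad h(T)=\tau(T)\sqrt{T/32},$$

and let $\Psi(T)$ be the corresponding value of $T'$. The function $\Psi$ is continuous and $\Psi(T)\asymp T^{29/20}$. The two ends of the range (9) are of order $T^{3/5}$ and $T^{27/20}$. For large $T$, this range contains both

$$h(\Psi(T))\asymp T^{261/400}\qquad\text{and}\qquad\sqrt{\Psi(T)/3200}\asymp T^{29/40}.$$

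Fix an absolute constant $A$ such that this holds for all $T\ge A$, together with $h(T)\ge128$ and $\Psi(T)\ge T^{7/5}$. We also require that $\sum_{i\ge0}A^{-(7/5)^i/20}\le1/10$.

Let $X\ge\Psi(A)$. By repeated use of the intermediate value theorem, there are $J\ge1$ and $T_0,\dots,T_J$ with

$$A\le T_0<\Psi(A),\qquad T_{i+1}=\Psi(T_i),\qquad T_J=X.$$

Here $J=O(\log\log X)$. Start from the basic chain of type $(1,T_0,h(T_0))$, and apply Proposition 4.1 $J$ times with $\tau=\tau(T_i)$. Take $h'=h(T_{i+1})$, except that $h'=\sqrt{X/3200}$ the last time. The resulting density is at least

$$\frac1{2T_0}\prod_{i<J}\big(1-5\tau(T_i)\big)\ge\frac1{4\Psi(A)}.$$

One more application, with $\tau=1/10$, gives a chain in dimension $9J+10$ with density at least $1/(8\Psi(A))$. Its parameter $T'\asymp X^{3/2}$ depends continuously on $X$. Its length is $\Omega(T'^2)=\Omega(\kappa)$, and $9J+11=O(\log\log\kappa)$. □

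## 5 The critical dimension and the choice of metric

We now combine the two bounds.

**Theorem 5.1** *Fix $c,\alpha\in(0,1)$, let $n=n(\kappa)\ge2$, and let $\kappa\to\infty$.*

*(i) If $n\ge C_0\log\log\kappa$, then $N(n,\kappa)=\Theta(\kappa)$.*

*(ii) If $n\le(1-\alpha)\log_{3/2}\log\kappa$, then $N(n,\kappa)\le\kappa\exp(-(\log\kappa)^\alpha)$ for all large $\kappa$.*

*Proof* Part (i) follows from (4) and Theorem 4.1(iii). In (ii), we have $\frac12(2/3)^{n-2}\log\kappa\ge\frac98(\log\kappa)^\alpha$. The logarithm of the last factor in Theorem 3.1 is $O((\log\log\kappa)^3)$, which is of smaller order. □

The BFGS method of [6] starts with $H=I$, so the examples apply to its first search direction. The next result shows that no other matrix, fixed in advance, removes them.

**Corollary 5.1** *Suppose that Proposition 4.2 gives a run of $M$ iterations with parameter $\kappa$ in dimension $\lceil n/2\rceil$. Let $H$ be any positive definite matrix of order $n$. Let $0<L\le\min\{1,1/\lambda_n\}$ and $0<\delta\le\lambda_1L^2/\kappa$. Then there is a piecewise affine $L$-Lipschitz function on $\mathbb R^n$ for which Algorithm 1 at $x=0$, with the matrix $H$, makes $M$ iterations, and $\operatorname{dist}(0,\partial_\varepsilon f(0))>L/\sqrt\kappa$.*

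*Proof* Order the eigenvalues increasingly, take orthonormal eigenvectors, and put $\lambda=\lambda_{\lceil n/2\rceil}$. For $i\le\lceil n/2\rceil$, the span of the eigenvectors numbered $i$ and $n+1-i$ contains a unit vector $q_i$ with $\langle q_i,Hq_i\rangle=\lambda$. These vectors are orthogonal and $H$-orthogonal. So, for $v$ in their span $E$, the projection of $Hv$ onto $E$ is $\lambda v$.

Place the vectors $v_i$ of Proposition 4.2 in $E$ and multiply them by $L$. Their minimum-norm combinations $w_k$ are the same in both metrics. Define $f_0$ as before, with $p_{k+1}=-\varepsilon\lambda w_k$. This function depends only on the projection onto $E$. The trial point $-\varepsilon Hw_k$ has norm less than $\varepsilon$ and projects to $p_{k+1}$. Also, $\langle w_k,Hw_k\rangle>\lambda L^2/\kappa\ge\delta$. Hence the run on $f=f_0$ proceeds as in Proposition 4.2. □

*Remark 5.1* The vectors $u_k$ are also the hypotheses of the ideal online maximum margin algorithm of Li and Long [16] on the positive examples $v_k$. By (14), every example after the first is misclassified. So, for data in the unit ball with small margin $\gamma$, this algorithm can make $\Omega(\gamma^{-2})$ mistakes already in dimension $O(\log\log(1/\gamma))$.

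## 6 Conclusions

For Lipschitz functions, the bound $O(\kappa)$ on the descent direction procedure can be improved by a power of $\kappa$ in every fixed dimension. The gain in the exponent is exponentially small in the dimension, and the gain disappears at a dimension of order $\log\log\kappa$. In the plane, the exact order is $\sqrt\kappa$. A substantially better worst case therefore needs a different rule for the trial direction or a smaller class of functions.

We have not determined the exact exponent for $n\ge3$. Our bounds locate the dimension needed for an exponent close to 1 only up to a factor of about three. The examples are nonconvex and depend on $\kappa$, and their constants are far too poor to describe typical runs.
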